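# Zero-gap convex reformulations of integer quadratic programs with a fixed number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(QP)$ be the problem of minimizing a possibly non-convex quadratic function over the integer points of a rational polytope. The MIQCR method turns $(QP)$ into an equivalent program of polynomial size with a convex objective function, but its continuous relaxation has a gap in general. We ask whether the gap can be removed while keeping the size polynomial.

We prove that it can when the number of variables is fixed. In this case, the convex hull of the joint graph of two quadratic functions over the integer points has a linear extended formulation that can be computed in polynomial time. This gives a reformulation with no gap, whatever the linear term of the objective. With a fixed number of integer and continuous variables, the same holds up to an error $\varepsilon$, with size polynomial in $\log(1/\varepsilon)$. The result does not extend to three quadratic functions.

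**Key words:** General integer programming, quadratic programming, convex reformulation, extended formulation, lattice reduction

## 1 Introduction

We study the integer quadratic program

$$(QP)\quad\begin{cases}\text{Min } & x^TQx+c^Tx\\ \text{s.t. } & Dx\le e,\quad x\in\mathbb Z^n\end{cases}$$

where all data are integers and $Q$ is symmetric, possibly indefinite. The $m$ rows of $Dx\le e$ include bounds $0\le x_i\le u_i$, and an equation counts as two rows. We denote the feasible set by $S$ and suppose it non-empty.

$(QP)$ is NP-hard. Del Pia and Weismantel [12] solved it in polynomial time for $n=2$, and Ari and Hildebrand [2] recently did so for every fixed $n$. See [11] for related mixed-integer results.

Another approach is to reformulate $(QP)$ for a standard solver. The MIQCR method of Billionnet, Elloumi and Lambert [6] builds an equivalent convex program of size polynomial in $n$, $m$ and the $\log u_i$. It is the best reformulation within its scheme, which raises the following question. *Is there a reformulation of polynomial size with no gap at all?*

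To exclude a cut that merely states the optimal value, we require one reformulation to work for every $c$. We achieve this by describing the polytope

$$K=\operatorname{conv}\{(x,f_1(x),f_2(x)):x\in S\},$$

where $f_1,f_2$ are quadratic polynomials with integer coefficients.

Small descriptions of $K$ are known in special cases. For linear functions and fixed $n$, it has polynomially many vertices [10]. For $n=1$, it may have $u_1+1$ vertices, but it has an extended formulation of size $O(\log u_1)$ [7]. Related logarithmic models of a square are used in [5]. The split inequalities $(\ell(x)-k)(\ell(x)-k-1)\ge0$, with $\ell$ an integer linear form and $k\in\mathbb Z$, are studied in [8, 9], and the continuous hull of one quadratic equation in [18]. We know of no polynomial-size description of $K$ for general quadratic functions with $n\ge2$, even for one function.

We give such a description for every fixed $n$. It implies that $(QP)$ is solvable in polynomial time for fixed $n$, though with a worse exponent than in [2]. It does not follow from that fact alone: for three functions, optimization remains polynomial but no small linear description exists.

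Several ingredients are borrowed. Cutting the slacks into geometric intervals is classical [10]. It is applied to $(QP)$ in [2], together with the comparison of $f(x)$ with $f(x\pm d)$. We also use lattice reduction [16], Babai's nearest-plane rounding [3], products with bound factors [19], and disjunctive formulations [4]. The new step is a penalized descent which shows that polynomially many linear forms, computed in advance, certify every valid inequality.

Section 2 recalls MIQCR and the one-variable case. Section 3 proves the main result. Section 4 treats continuous variables, Section 5 treats three functions, and Section 6 concludes.

## 2 The MIQCR method [6] and the one-variable case

In [6], each $x_i$ is expanded in binary, and linear constraints force new variables $y_{ij}$ to equal $x_ix_j$. This defines a mixed 0-1 set $P_{xyzt}$. Apart from a term that handles equations, the new objective function is

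$$x^TQx+c^Tx+\langle\beta,xx^T-y\rangle,\qquad Q+\beta\succeq0 .$$

Theorem 1 of [6] shows that, once the bits are relaxed, only symmetry, the McCormick inequalities and $y_{ii}\ge x_i$ remain. The best $\beta$ gives the bound obtained by adding $y\succeq xx^T$. A gap occurs already for $n=1$: for $(x-1)(x-2)$ on $\{0,1,2,3\}$, the bound is $-1/4$.

For one variable, the gap can be closed by reflections [7, 15]. Let $T_k$ be the cone generated by the vectors $(1,z,z^2)$, $z=0,\dots,2^k$.

**Lemma 1** [7]. *$T_k$ has an explicit linear extended formulation with $O(k+1)$ variables and constraints.*

*Proof.* We have $T_0=\{v:0\le v_1=v_2\le v_0\}$ and

$$T_{k+1}=\{v+\theta\,(0,1,2^{k+1}):\ v\in T_k,\ 0\le\theta\le2^{k+1}v_0-2v_1\}.$$

Indeed, taking $\theta$ at its upper bound defines a linear map that sends the generator for $z$ to the generator for $2^{k+1}-z$. □

## 3 Dealing with integer variables: an exact linear description

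From now on $n$ is fixed. A *constant* depends only on $n$, and *polynomial* refers to the encoding length of $D,e,f_1,f_2$.

**Theorem 1.** *For fixed $n$, one can compute in polynomial time a system of linear constraints whose projection on $n+2$ of its variables is $K$.*

**Corollary 1.** *Fix $n$, and let $Q_1,Q_2$ be symmetric integer matrices. One can add to $P_{xyzt}$, in polynomial time, continuous variables and linear constraints with the following property. For every $Q$ in the span of $Q_1,Q_2$ and every $c$, the choice $\beta=-Q$ gives a program equivalent to $(QP)$ whose continuous relaxation has the optimal value of $(QP)$.*

*Proof.* Take $f_i=x^TQ_ix$ and add $(x,\langle Q_1,y\rangle,\langle Q_2,y\rangle)\in K$. This holds whenever $x\in S$ and $y=xx^T$, so the program remains equivalent to $(QP)$. Its objective $\langle Q,y\rangle+c^Tx$ is a linear function on $K$, and every vertex of $K$ comes from a point of $S$. □

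### 3.1 A reformulation scheme

We use the constants

$$\gamma=16\cdot2^{n^2}n^n,\qquad\eta=n\gamma,\qquad\kappa=(12n\gamma^2)^{-n},$$

$$\omega=\Big\lceil\sqrt{2(\eta+1)/\kappa}\,\Big\rceil,\qquad M=64n\gamma^2\omega/\kappa .$$

Let $N$ be a positive definite form on a lattice of rank $r\le n$. We call a basis $b_1,\dots,b_r$ *reduced* if

$$N\Big(\sum z_ib_i\Big)\ge\gamma^{-1}\sum N(b_i)z_i^2\qquad\text{for all }z\in\mathbb R^r .$$

For a rational form $N'$, the LLL algorithm [16] finds in polynomial time a basis in which $\prod N'(b_i)$ is at most $2^{r(r-1)/2}$ times the Gram determinant. The Gram matrix scaled to unit diagonal then has smallest eigenvalue at least $16/\gamma$. So this basis is reduced for every $N$ with $N'/4\le N\le4N'$. We also use the following fact.

(F) If some basis has $N\le h$ on all its vectors, then every reduced basis has $N(b_i)\le\gamma h$ for all $i$.

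Indeed, some vector of the first basis has a non-zero $i$-th coordinate in the second.

**Lemma 2.** *One can cover $S$, in polynomial time, by non-empty polytopes called cells. Each cell $C$ lies in an affine subspace whose integer points are identified with $\mathbb Z^{n'}$, $n'\le n$. It comes with an affine map $\Xi:\mathbb R^{n'}\to\mathbb R^m$, whose linear part $\Xi_0$ is injective, such that:*

*(C1) $C=\{x:0\le\Xi_i(x)\le1/m\text{ for all }i\}$;*

*(C2) every integer point with $|\Xi(x)|<10\eta$ belongs to $S$;*

*(C3) the unit vectors have length at most 1 in the norm $\|d\|=|\Xi_0d|$.*

Here $|\cdot|$ is the Euclidean norm.

*Proof.* The slack $s_i=e_i-D_ix$ is a non-negative integer on $S$. Cover its values by the intervals $[l,\ l+(l+1)/(10\eta m)]$, starting at $l=0$ and taking as next $l$ the first uncovered integer. Each step multiplies $l+1$ by at least $1+1/(10\eta m)$, so polynomially many intervals suffice.

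Choose one interval per row, with left end $l_i$, and put $\Xi_i=10\eta\,(s_i-l_i)/(l_i+1)$. Then (C1) defines a polytope $C$. Property (C2) holds because $|\Xi_i|<10\eta$ implies $s_i>-1$, and $\Xi_0$ is injective because $D$ has rank $n$.

The non-empty polytopes $C$ lie in distinct regions of an arrangement of polynomially many hyperplanes. There are thus polynomially many of them, and they can be listed row by row by linear programming.

Finally, compute a reduced basis of $\mathbb Z^n$ for $\|\cdot\|^2$. Since $C$ has diameter at most 1 in this norm, the coordinate along any basis vector longer than 1 varies by less than $\sqrt\gamma$ on $C$. Fix these coordinates to integer values in all possible ways, keep the non-empty sections, and use the other coordinates as variables. This gives (C3). □

A *block* $B$ is a cell together with a residue class $\rho+M\mathbb Z^{n'}$. Let $\Sigma$ consist of the functions $1$, $\Xi_i$ and $1/m-\Xi_i$. Let $\mathcal L$ be a list of integer linear forms attached to the cell, which is specified in Section 3.2. For $\ell\in\mathcal L$, put $z_\ell(x)=\ell(x-\rho)/M+2^{k-1}$. Here $k\ge1$ is polynomial and large enough that $0\le z_\ell\le2^k$ on $C$.

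For each block, we introduce one variable per monomial of degree at most 3 in the coordinates of the cell. These variables define a linear functional $E_B$ on cubic polynomials. Our formulation is

$$(LP)\quad\begin{cases}E_B(\sigma\sigma')\ge0&\sigma,\sigma'\in\Sigma\\ \big(E_B(\sigma),E_B(\sigma z_\ell),E_B(\sigma z_\ell^2)\big)\in T_k&\sigma\in\Sigma,\ \ell\in\mathcal L\\ \sum_BE_B(1)=1,\qquad x=\sum_BE_B(x)\\ v_1=\sum_BE_B(f_1),\qquad v_2=\sum_BE_B(f_2)\end{cases}$$

where the first two lines are imposed for every block. In the last two lines, $x$, $f_1$ and $f_2$ are expressed in the coordinates of each cell before $E_B$ is applied.

A polynomial is *certified* on a block if it is a non-negative combination of terms of two types:

- (A) $\sigma\sigma'$, where $\sigma,\sigma'$ are affine and non-negative on $C$;
- (B) $\sigma\cdot\pi(\ell(x))$, where $\sigma$ is affine and non-negative on $C$, $\ell\in\mathcal L$, and $\pi$ is a univariate polynomial of degree at most 2 that is non-negative on $\ell(\rho)+M\mathbb Z$.

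By Farkas' lemma, every such $\sigma$ is a non-negative combination of $\Sigma$. Hence the constraints of $(LP)$ make $E_B$ non-negative on certified polynomials.

*Example.* The following identity, with modulus 1 for simplicity, shows the role of the factor $\sigma$. Let $0<\theta<1$ and $s=\theta x_1-x_2$. Then

$$x_1^2-s^2=(1-\theta^2)x_1^2+(\tfrac12+s)\,x_2(x_2+1)+(\tfrac12-s)\,x_2(x_2-1).$$

So this indefinite form is non-negative at the integer points of the strip $|s|\le1/2$, although it is negative at $(0,1/2)$.

### 3.2 Computing the linear forms

The polytope $K$ has integer vertices of polynomial size, so it is described by inequalities with integer coefficients of polynomial size. Each of them gives a polynomial $\alpha_1f_1+\alpha_2f_2+g$, with $g$ affine, that is non-negative on $S$. Divide it by $\max(|\alpha_1|,|\alpha_2|,1)$, and let $\Psi$ be the set of polynomials obtained.

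We never compute $\Psi$. We only use three properties of each $\psi\in\Psi$, valid for an explicit polynomial bound $L_0$:

- its coefficients are at most $2^{L_0}$ in absolute value;
- its positive values on $S$ are at least $2^{-L_0}$;
- its quadratic part $q$ lies on one of the five segments $\pm q_1+sq_2$, $\ sq_1\pm q_2$, $\ \{0\}$, where $|s|\le1$ and $q_i$ is the quadratic part of $f_i$.

We now fix a cell, work in its coordinates, and write $n$ for $n'$. The constants keep their values, and cells with $n'=0$ are trivial. Put $\nu(x)=|\Xi(x)|^2$. Choose a polynomial $L_1$ such that $4n^22^{-L_1}<2^{-L_0}$ and

$$|\psi|\le2^{L_1-2}(1+\nu)\quad\text{on }\mathbb R^n,\text{ for all }\psi\in\Psi.\tag1$$

This is possible because $\Xi$ is injective and has polynomial size. Let $\mathcal M=\{2^j:|j|\le L_1,\ j\in\mathbb Z\}$.

**Lemma 3.** *Let $N^0,N^1,F$ be rational quadratic forms on a lattice of rank at most $n$, with $F$ positive definite. One can compute in polynomial time a list of bases that contains a reduced basis for every form $N_s=N^0+sN^1$ with $|s|\le1$ and $N_s\ge F$.*

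*Proof.* Take a power of two $G\ge1$, of polynomial size, with $|N^1|\le GF$. Rounding $s$ to the nearest multiple $s'$ of $1/G$ changes $N_s$ by a factor at most 2, and $N_{s'}\ge F/2$.

The grid points of $[-1,1]$ that satisfy this last inequality form an interval $[s^-,s^+]$. Its ends can be found by bisection, since a vector violating $N_{s'}\ge F/2$ tells on which side of $s'$ the interval lies.

Write $N_{s'}=(1-\theta)N_{s^-}+\theta N_{s^+}$, where by symmetry $\theta\le1/2$. Either $\theta=0$ or $\theta\ge1/(2G)$. In the second case, rounding $\theta$ up to a power of two changes the form by another factor at most 2. It therefore suffices to run LLL on $O(1+\log G)$ forms. □

We define lists of ordered bases of $\mathbb Z^n$. The list $\mathcal B_{n+1}$ contains only the standard basis. For $r=n,\dots,1$, the list $\mathcal B_r$ contains every basis obtained from some $b\in\mathcal B_{r+1}$ by the following two operations.

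1. Keep $b_1,\dots,b_r$, or replace them by a basis of their lattice given by Lemma 3. The lemma is applied with $F=\frac\mu2\|\cdot\|^2$ to the forms $q+\mu\|\cdot\|^2$, for any $\mu\in\mathcal M$ and any of the five segments.
2. Permute the first $r$ vectors.

There are only $n$ levels, so $\mathcal B_1$ is computed in polynomial time.

Choose a polynomial $L_2$ such that $[2^{-L_2},2^{L_2}]$ contains $\mathcal M$ and every non-empty interval $[\frac\mu2\|b\|^2,\,2\gamma\mu]$ with $\mu\in\mathcal M$ and $b\in\mathbb Z^n\setminus\{0\}$. The list $\mathcal L$ consists of the forms

$$\sum_ih_i2^{j_i}\ell_i,\qquad h_i,j_i\in\mathbb Z,\quad|h_i|\le\bar h,\quad0\le j_i\le L_2,\tag2$$

where $(\ell_i)$ is the dual basis of a basis in $\mathcal B_1$, and $\bar h\ge1$ is the constant of the next lemma. This list has polynomial size.

**Lemma 4.** *There is a constant $\bar h$ with the following property. Let $\tau_i\in[2^{-L_2},2^{L_2}]$, and let $N$ be a quadratic form with $\frac\kappa2\sum\tau_i\ell_i^2\le N\le\kappa^{-1}\sum\tau_i\ell_i^2$, the sums being over any set of indices. Then $N$ is a non-negative combination of squares of forms (2).*

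*Proof.* Scale so that $\min\tau_i=1$. Choose $j_i$ with $4^{j_i}\le\tau_i<4^{j_i+1}$, and use the variables $y_i=2^{j_i}\ell_i$. The matrix of $N$ then has its eigenvalues in $[\kappa/2,4/\kappa]$.

Write $N-\frac\kappa2I$ as a sum of at most $n$ matrices $pp^T$, with vectors $p$ of bounded length. Round these to vectors $\tilde p$ with a common, sufficiently large, constant denominator. Then $N-\sum\tilde p\tilde p^T$ is diagonally dominant with positive diagonal. It is therefore a non-negative combination of the $y_i^2$ and the $(y_i\pm y_j)^2$. □

### 3.3 Exactness of the formulation

**Theorem 2.** *Every $\psi\in\Psi$ is certified on every block.*

*Proof.* Fix $\psi$ and a block. For $\mu\ge0$, put $\psi_\mu=\psi+\mu\nu$ and $q_\mu=q+\mu\|\cdot\|^2$. We decrease the penalty $\mu$, and we fix a lattice coordinate whenever its basis vector becomes long compared with $\mu$. This descent is used only in the proof.

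**1. The descent.** A state consists of an index $r$, a value $\mu\in\mathcal M$, a basis $b$ of $\mathbb Z^n$ with dual basis $(\ell_i)$, and integers $k_i\in\ell_i(\rho)+M\mathbb Z$ for $i>r$. Put

$$H=\{x:\ell_i(x)=k_i\text{ for }i>r\},\qquad W=\operatorname{span}(b_1,\dots,b_r).$$

We maintain three invariants.

- (I1) $q\ge-\frac\mu2\|\cdot\|^2$ on $W$.
- (I2) $b_1,\dots,b_r$ is reduced for $q_\mu$, and $q_\mu(b_i)\le2\gamma\mu$ for $i\le r$.
- (I3) If $x\in H$ and $\psi_\mu(x)<\mu$, then $\nu(x)\le\eta+2$.

By (I1), $\psi_\mu$ has a unique minimizer $\bar x$ on $H$. We start with $r=n$, $\mu=2^{L_1}$ and a reduced basis from $\mathcal B_n$. The invariants then follow from (1), (C3) and (F). We repeatedly apply the first applicable rule below.

(a) If $\psi_\mu(\bar x)\ge\mu$, stop in *case 1*.

(b) If $q_\mu(b_i)>\mu$ for some $i\le r$, permute so that $i=r$. If $\ell_r(\bar x)$ is at distance more than $\omega$ from $\ell_r(\rho)+M\mathbb Z$, stop in *case 2*. Otherwise, choose $k_r$ in this progression so that $\delta_r=k_r-\ell_r(\bar x)$ satisfies $|\delta_r|\le\omega$. Record $\mu_r=\mu$ and decrease $r$ by one.

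(c) If $\mu=2^{-L_1}$, stop in *case 3*. Otherwise, halve $\mu$ and replace $b_1,\dots,b_r$ by a basis of their lattice that is reduced for the new $q_\mu$.

In rule (c), we choose the basis from the list that Lemma 3 associates with the basis held when $r$ took its present value. The current basis thus always belongs to $\mathcal B_1$.

**2. The invariants are preserved.** We first show that (I1) and (I2) imply

$$\psi(x)\ge-\eta\mu\qquad\text{for all }x\in H\text{ with }|\Xi(x)|\le6\eta.\tag3$$

They give $\|b_i\|\le2\sqrt\gamma$ for $i\le r$. Round the first $r$ coordinates of $x$ to adjacent integers, independently and without bias. The resulting point $\tilde x$ has $|\Xi(\tilde x)|\le8\eta$, so it lies in $S$ by (C2). Therefore

$$0\le\mathbb E\,\psi(\tilde x)\le\psi(x)+\tfrac14\sum_{i\le r}q_\mu(b_i)\le\psi(x)+\eta\mu .$$

Rule (b) only shrinks $H$ and $W$, so it preserves the invariants.

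When rule (c) is reached, we have $\psi(\bar x)\le\psi_\mu(\bar x)<\mu$, and $|\Xi(\bar x)|\le2\eta$ by (I3). For $d\in W$ with $\|d\|=4\eta$, inequality (3) gives

$$q(d)=\tfrac12\big(\psi(\bar x+d)+\psi(\bar x-d)\big)-\psi(\bar x)\ge-(\eta+1)\mu\ge-\tfrac\mu4\|d\|^2 .$$

This is (I1) for $\mu'=\mu/2$. Since rule (b) did not apply, the old basis has $q_{\mu'}(b_i)\le2\mu'$, and (F) gives (I2). Hence (3) holds for $\mu'$.

The set $\{x\in H:\psi_{\mu'}(x)<2\mu'\}$ is convex and contains $\bar x$. By (3), each of its points with $|\Xi|\le6\eta$ has $\nu<\eta+2$. As the set is connected and $\eta+2<(6\eta)^2$, all its points have $\nu<\eta+2$. This proves (I3).

*In case 3, $\psi$ vanishes on $H$.* To see this, take a grid of $3^r$ integer points $x=\bar x+\sum_{i\le r}\zeta_ib_i$ with $|\zeta_i|\le3/2$. These points lie in $S$ by (C2), and

$$0\le\psi(x)\le\psi_\mu(\bar x)+q_\mu(x-\bar x)<4n^2\mu<2^{-L_0}.$$

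So $\psi$ vanishes on the grid and, being quadratic, on $H$. In this case we keep $\bar x$ and reset $\mu$ to 0.

**3. An identity.** From now on, $r$, $b$ and $\bar x$ have their final values, and $\mu_r$ denotes the final value of $\mu$. Then $\epsilon_j=\mu_j-\mu_{j-1}\ge0$ for $j>r$. Put

$$W_j=\operatorname{span}(b_1,\dots,b_j),\qquad H_j=\bar x+W_j .$$

For $j>r$, these are the spaces $W$ and $H$ at the time when $k_j$ was chosen. Later steps change neither these spaces nor $b_j$ and $\ell_j$.

For $j>r$, let $w_j\in b_j+W_{j-1}$ be $q_{\mu_j}$-orthogonal to $W_{j-1}$, and put $\lambda_j=q_{\mu_j}(w_j)$. Rule (b) and the invariants give

$$\mu_j/\gamma\le\lambda_j\le q_{\mu_j}(b_j)\le2\gamma\mu_j,\qquad\|w_j\|,\ \|b_j\|\le2\sqrt\gamma.\tag4$$

Write $x=\bar x+d$, and decompose $d=d_r+\sum_{j>r}t_jw_j$ with $d_r\in W_r$. Put $d_j=d_r+\sum_{r<i\le j}t_iw_i$.

The point $\bar x+d_{j-1}$ differs from the minimizer of $\psi_{\mu_j}$ on $H_j$ by an element of $\delta_jw_j+W_{j-1}$. By orthogonality,

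$$\psi_{\mu_j}(\bar x+d_j)=\psi_{\mu_{j-1}}(\bar x+d_{j-1})+\epsilon_j\,\nu(\bar x+d_{j-1})+\lambda_jt_j(t_j+2\delta_j).\tag5$$

We also have $\psi_{\mu_r}(\bar x+d_r)=\psi_{\mu_r}(\bar x)+q_{\mu_r}(d_r)$ and

$$\nu(\bar x+d_{j-1})=\nu(x)-2\sum_{k\ge j}t_k\langle\Xi(x),\Xi_0w_k\rangle+\|d-d_{j-1}\|^2 .$$

Summing (5) over $j>r$ gives

$$\psi(x)=\psi_{\mu_r}(\bar x)-\mu_r\nu(x)+N(d)+\sum_{k>r}\theta_k(x)\,t_k,\tag6$$

where

$$N(d)=q_{\mu_r}(d_r)+\sum_{j>r}\big(\lambda_jt_j^2+\epsilon_j\|d-d_{j-1}\|^2\big),$$

$$\theta_k(x)=2\lambda_k\delta_k-2(\mu_k-\mu_r)\langle\Xi(x),\Xi_0w_k\rangle .$$

The form $N$ is positive semi-definite and each $\theta_k$ is affine. Since $|\Xi|\le1$ on $C$, (4) gives $|\theta_k|\le8\gamma\omega\mu_k$ on $C$.

**4. Passing to lattice coordinates.** Put $z_i=\ell_i(d)$, so that $z_i=\ell_i(x)-k_i$ for $i>r$. Define the weights $\tau_i=\mu_i$ for $i>r$ and $\tau_i=q_{\mu_r}(b_i)$ for $i\le r$. The latter are zero in case 3. All non-zero weights lie in $[2^{-L_2},2^{L_2}]$. We claim that

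$$\kappa\sum\tau_iz_i^2\le N(d)\le\kappa^{-1}\sum\tau_iz_i^2.\tag7$$

For $k\le r$, we have $N(b_k)=\tau_k$. For $k>r$ and $d=b_k$, the quadratic parts of (5) give

$$q_{\mu_k}(b_k)=q_{\mu_r}(d_r)+\sum_{r<j\le k}\big(\lambda_jt_j^2+\epsilon_j\|d_{j-1}\|^2\big).$$

The terms of $N(b_k)$ with $j>k$ vanish. Using $\|d-d_{j-1}\|^2\le2\|d\|^2+2\|d_{j-1}\|^2$ and (4), we obtain

$$N(b_k)\le2q_{\mu_k}(b_k)+2\mu_k\|b_k\|^2\le12\gamma\tau_k.\tag8$$

On the other hand, $N\ge q_{\mu_r}(d_r)+\sum\lambda_jt_j^2$, and replacing the $b_j$ by the $w_j$ is a unitriangular change of basis. By (I2) and (4), the determinant of $N$ in the basis $b$ is at least $\gamma^{-n}\prod\tau_i$.

In the variables $\sqrt{\tau_i}\,z_i$, the matrix of $N$ thus has trace at most $12n\gamma$ and determinant at least $\gamma^{-n}$. This proves (7). In case 3, $N$ depends only on the $z_i$ with $i>r$, and we apply the argument to these variables.

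Next, $t_k=\sum_{i\ge k}t_k(b_i)z_i$, where $t_k(b_i)$ is the value of $t_k$ for $d=b_i$. By (8), $\lambda_kt_k(b_i)^2\le12\gamma\mu_i$. With (4), this gives

$$\mu_k|t_k(b_i)|\le4\gamma\sqrt{\mu_k\mu_i}\le4\gamma\mu_i .$$

By the choice of $M$, we can therefore write

$$\sum_{k>r}\theta_k(x)t_k=\frac\kappa2\sum_{i>r}\mu_i\,\phi_i(x)\,z_i,$$

where each $\phi_i$ is affine and $|\phi_i|\le M$ on $C$.

**5. The certificate.** Identity (6) now reads

$$\psi=\Big[N-\frac\kappa2\sum_i\tau_iz_i^2\Big]+\frac\kappa2\sum_{i>r}\mu_i\,z_i(z_i+\phi_i)+\Big[\psi_{\mu_r}(\bar x)-\mu_r\nu+\frac\kappa2\sum_{i\le r}\tau_iz_i^2\Big].$$

By (7) and Lemma 4, the first bracket is a non-negative combination of squares $(\ell(x)-\ell(\bar x))^2$ with $\ell\in\mathcal L$. These are of type (B).

The middle sum is certified because $k_i\in\ell_i(\rho)+M\mathbb Z$ and

$$z_i(z_i+\phi_i)=\frac{M+\phi_i}{2M}\,z_i(z_i+M)+\frac{M-\phi_i}{2M}\,z_i(z_i-M).$$

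The last bracket is zero in case 3. Otherwise, note that the $z_i^2$ are of type (B), and that

$$1-\nu=\sum_i\Xi_i(1-\Xi_i)+\Big(1-\sum_i\Xi_i\Big)$$

is a sum of terms of type (A). After removing $\mu_r(1-\nu)$ and the squares, the constant $\psi_{\mu_r}(\bar x)-\mu_r$ remains. In case 1 it is non-negative.

In case 2, the polynomial $z_r^2-\omega^2$ is of type (B), and we use it in place of $z_r^2$. Since $\tau_r>\mu_r$, inequality (3) shows that the remaining constant is

$$\psi_{\mu_r}(\bar x)-\mu_r+\tfrac\kappa2\tau_r\omega^2\ \ge\ -\eta\mu_r-\mu_r+(\eta+1)\mu_r=0 .\qquad\square$$

*Proof of Theorem 1.* By Lemmas 1 to 3, $(LP)$ can be written in polynomial time.

1. Let $x\in S$, and take a block containing it. Let $E_B$ be evaluation at $x$ on this block, and let the other functionals be zero. This satisfies $(LP)$ with $v_i=f_i(x)$. By convexity, the projection of $(LP)$ on $(x,v_1,v_2)$ contains $K$.
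2. Conversely, take a solution of $(LP)$ and any $\psi=\alpha_1f_1+\alpha_2f_2+g\in\Psi$. Theorem 2 gives $\alpha_1v_1+\alpha_2v_2+g(x)=\sum_BE_B(\psi)\ge0$. These inequalities describe $K$. □

*Remark 1.* Some restriction on $n$ is necessary. Take $S=\{0,1\}^n$ and $f_1=\sum x_ix_j$, summed over the edges of a graph. The face $v_1=0$ of $K$ projects onto the stable set polytope, which can require size $2^{\Omega(\sqrt n)}$ [13].

## 4 Dealing with continuous variables

Let now only the variables indexed by $I$ be integer, and let those indexed by $J$ be real. We define $S$ and $K$ accordingly. An exact linear description is impossible in general, as the graph of $x^2$ on $[0,1]$ shows.

**Theorem 3.** *Fix the total number of variables, and let $\varepsilon=2^{-p}$ with $p\in\mathbb N$. In time polynomial in the encoding length and in $p$, one can compute a linear extended formulation of a polytope $K_\varepsilon\subseteq K$ with the following property. For every $(x,v)\in K$, there is $(x,v')\in K_\varepsilon$ with $\|v-v'\|_\infty\le\varepsilon$.*

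*Proof.* Let $\Delta$ be the product of the absolute values of the non-zero $|J|\times|J|$ minors of the columns $J$ of $D$. It has polynomial size. For integer $x_I$, the vertices of the fibre $\{x_J:Dx\le e\}$ lie in $\Delta^{-1}\mathbb Z^J$.

Let $\Gamma\ge1$ bound $|q_1|$ and $|q_2|$ on differences of points of the box, and put $G=\lceil\Gamma/\varepsilon\rceil$. After scaling, apply Theorem 1 to the points of $S$ with $x_J\in(\Delta G)^{-1}\mathbb Z^J$. This defines $K_\varepsilon\subseteq K$.

We conclude by Maurey's averaging argument. A point $x\in S$ is the expectation of a random vertex $X$ of its fibre. The mean $\bar X$ of $G$ independent copies of $X$ is a feasible grid point. It satisfies $\mathbb E\bar X=x$ and

$$|\mathbb Ef_i(\bar X)-f_i(x)|=|\mathbb E\,q_i(X-x)|/G\le\varepsilon .$$

The property extends from $S$ to $K$ by convexity. □

When $Q$ is positive semi-definite on the real variables, [6] gives a reformulation with a convex objective $h_{\alpha,\beta}(x,y)$. Take $f_1=x^TQx$ and $f_2=0$, add the constraint $(x,v)\in K_\varepsilon$, and minimize

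$$\max\{h_{\alpha,\beta}(x,y),\ v_1+c^Tx-\varepsilon\}.$$

This objective is convex. By Theorem 3, the program is still equivalent to the original one, and its gap is at most $\varepsilon$ for every $c$.

## 5 Dealing with three quadratic functions

To complete the picture, we check that Theorem 1 fails for three functions. The proof adapts the Fourier estimate for points and lines used in [1, 14].

**Proposition 1.** *Every linear extended formulation of $\operatorname{conv}\{(x_1,x_2,x_1^2,x_1x_2,x_2^2):x\in\{0,\dots,u\}^2\}$ has $\Omega(u^{1/6})$ inequalities.*

*Proof.* Let $A=\lfloor\sqrt u/2\rfloor\ge4$. Consider the integer points $x\in X=[1,A]\times(3A^2,4A^2]$ and the integer pairs $(a,b)\in Y=[1,A]\times[1,4A^2]$. Put $k=x_2-ax_1-b$.

The inequality $k^2\ge0$ is valid and linear in the five coordinates. By Yannakakis' theorem [20], a formulation with $r-1$ inequalities gives

$$k^2=\sum_{j=1}^rF_j(x)G_j(a,b),\qquad F_j,G_j\ge0 .$$

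We may suppose $r\le A^2/16$. Put $U=\lceil2A\sqrt r\rceil$, so that $U+A\le A^2$. Call a pair in $X\times Y$ *near* if $0\le k<A$, and *far* if $U\le k<U+A$. There are $A^5$ far pairs.

1. *A set $X'\times Y'$ with no near pair has $O\big(A\sqrt{U|X'||Y'|}\big)$ far pairs.* Let $\chi=1_{[U,U+A)}-1_{[0,A)}$. We must bound the sum of $\chi(k)$ over $X'\times Y'$. By Fourier expansion in $x_2$ and $b$ and by Parseval's identity, this sum is at most
$$\sqrt{|X'||Y'|}\ \sup_{0<|\xi|\le1/2}|\hat\chi(\xi)|\,\|V_\xi\|,\qquad V_\xi=(e^{2\pi i\xi ax_1})_{a,x_1}.$$
The large sieve inequality [17] bounds by $A+1/\delta$ the squared operator norm of a set of rows whose frequencies $\xi a$ are $\delta$-separated modulo 1. Grouping the $a$ into runs of length $\lfloor1/|\xi|\rfloor$ gives $\|V_\xi\|^2\le(1+2A|\xi|)(A+1/|\xi|)$. Also,
$$|\hat\chi(\xi)|\le\min(2,2\pi U|\xi|)\cdot\min\big(A,1/(2|\xi|)\big).$$
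Treating $|\xi|\le1/A$ and $|\xi|>1/A$ separately, we get $|\hat\chi(\xi)|^2\|V_\xi\|^2=O(A^2U)$.

2. *Covering the far pairs.* For $i\in\mathbb Z$, let $X_{ji}=\{2^i\le F_j<2^{i+1}\}$ and $Y_{ji}=\{A^2\le2^iG_j\le4U^2\}$. The sets $X_{ji}\times Y_{ji}$ contain no near pair. They cover the far pairs, since each far pair has $4A^2\le F_jG_j\le4U^2$ for some $j$. For fixed $j$, the $X_{ji}$ are disjoint, and each element of $Y$ lies in $O(\log2r)$ of the $Y_{ji}$.

By the Cauchy–Schwarz inequality, $A^5=O\big(rA^4\sqrt{U\log2r}\big)$. Hence $A=O(r^{5/2}\log2r)=O(r^3)$. □

## 6 Conclusion and future research

With a fixed number of integer variables, the gap of MIQCR can be closed by polynomially many linear constraints. These constraints depend on $Q$ but not on $c$, and one system serves a whole two-dimensional space of matrices $Q$. They describe the convex hull for one or two quadratic functions, which cannot be done in polynomial size for three.

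The constants and the degree of the polynomial are large, and we make no computational claim. It would be interesting to test a few of the products of type (B), with forms obtained by reducing $q+\mu\|\cdot\|^2$, as cuts within MIQCR. We also leave open whether the error in Theorem 3 can be removed by allowing second-order cone constraints.
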